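# Stretched-Exponential Settling Time of Distributed Signed Gradient Descent on Integer Least-Squares Problems, and the Limits of Gain Tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how long the finite-time protocol of Santilli, Marino and Gasparri can take on distributed least-squares estimation. We consider $n$ scalar agents with speed at most one and a bounded number of measurements each. The network has bounded degree and a Hamiltonian path, as a grid does. The measurement matrix has full column rank and integer entries of magnitude at most $2^L$, with $1\le L\le n$. With unit gains, the worst-case settling time per unit of initial error is $2^{\Theta((nL)^{1/2})}$. Tuning the local gains cannot make it polynomial: we construct one instance on which every choice of constant gains needs time $2^{\Omega((nL)^{1/3})}$. When each measurement involves at most two agents, an explicit tuning rule attains the exponent $1/3$, and we determine the order of the exponent for every bound on the ratio between gains. The bounds are proved for exact 2-hop information. The lower bounds persist under the adaptive observers for large initial errors. The upper bounds persist, up to an additive term, when the observer gains start above the speed limit.**

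## I. Introduction

Signed gradient descent suits multi-agent optimization because its inputs are bounded and it stops in finite time. Santilli, Marino and Gasparri [1] distribute it for sums of locally coupled costs, using adaptive observers to supply the 2-hop information on which the gradient depends. Each agent may choose its own descent gain, and the motivating application is least-squares estimation over a field of sensors. No estimate of the settling time is given. It is therefore natural to ask whether "finite" can be improved to "polynomial in the number of agents", either directly or by tuning the gains.

Finite-time convergence of the signed gradient flow goes back to Cortés [2]. Ma, Wu and E [3] obtain it under a Polyak–Łojasiewicz inequality, and Leplat et al. [4, eq. (18)] give the corresponding time bound for every norm. Estimates of the same type hold for the extinction time of one-homogeneous gradient flows [5]. For least squares with Hessian condition number $\kappa$, these results bound the time by $\sqrt{n\kappa}$ per unit of initial error. With sparse $L$-bit data this only gives $2^{O(nL)}$, since $\kappa$ can be $2^{\Omega(nL)}$. In contrast, the Euclidean gradient flow of a quadratic has length $O(\sqrt n)$ times the initial distance [6]. We know of no published superpolynomial lower bound for the signed flow with bounded coefficients.

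In this work we show that the true growth is stretched exponential. Let the gains be chosen in $[2^{-h},1]$ with full knowledge of the measurement matrix. For pairwise measurements, and under the assumptions in the abstract, the best settling time that can be guaranteed per unit of initial error is

$$2^{\Theta\left(\sqrt{nL/(h+1)}\;+\;(nL)^{1/3}\right)}. \tag{1}$$

For $h=0$ the restriction to pairwise measurements is not needed. The lower bounds already hold with coefficients in $\{0,\pm1,\pm2\}$.

Several ingredients have precedents. Measuring conditioning by a determinant follows Kaporin's analysis of conjugate gradients [7]. The special role of diagonal dominance for such flows appears in [8], and Hessians of pairwise measurements are known to be diagonally dominant after a diagonal scaling [9]. Our tuning rule repeatedly uses the landscape function of [10]. The comparison lemmas are versions of the discrete maximum principle.

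## II. Preliminaries

### A. Network and Measurement Modeling

Consider $n$ agents with scalar states and dynamics $\dot x_i=u_i$, $|u_i|\le1$. They interact over a connected undirected graph $\mathcal G$ with vertex set $\mathcal V=\{1,\dots,n\}$ and maximum degree $\Delta$. As in [1, Sec. IV], each agent holds $q$ linear measurements of its own state and those of its neighbors. The cost is

$$J(x)=\sum_{i=1}^n\tfrac12\|y_i-W_ix\|^2=\tfrac12\|y-Wx\|^2. \tag{2}$$

For an integer $L\ge1$, let $\mathcal W_L$ be the set of such matrices $W$ with full column rank and integer entries of magnitude at most $2^L$. Zero rows are allowed. Let $\mathcal P_L\subseteq\mathcal W_L$ consist of the *pairwise* matrices, those with at most two nonzero entries in each row.

The Hessian $H=W^TW$ is a positive definite integer matrix. Since $\|H\|_2\le\|W\|_1\|W\|_\infty$, we have

$$\det H\ge1,\qquad \|H\|_2\le\Lambda:=q(\Delta+1)^2\,4^L. \tag{3}$$

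Thus $J$ is strictly convex, with a unique minimizer $x^\star$. As in the case study of [1], an agent may have fewer measurements than local unknowns, so the individual terms of (2) need not be strictly convex.

The following assumption is used only for the lower bounds.

**Assumption 1.** Either $\mathcal G$ has a Hamiltonian path, or $\mathcal G$ is 2-connected and $q\ge\Delta+1$.

Logarithms are in base two, $\mathbf 1$ is the all-ones vector, and $A_S$ is the principal submatrix of $A$ indexed by $S$.

### B. Problem Setting

Let $e=x-x^\star$. With exact 2-hop information, the protocol of [1] reads

$$\dot e_j\in-c_j\operatorname{Sign}\big((He)_j\big),\qquad j\in\mathcal V, \tag{4}$$

where $c_j\in(0,1]$ are the local gains and $\operatorname{Sign}(0)=[-1,1]$. Lipschitz solutions exist [11]. They are unique, because $(e-\bar e)^TH(e-\bar e)$ is nonincreasing along any two solutions.

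The settling time $T$ is the first time at which $e=0$; the solution stays there afterwards. Define

$$\tau(W,c)=\sup\{T:\ \|e(0)\|_\infty\le1\}.$$

By scaling, $T\le\tau(W,c)\|e(0)\|_\infty$ for every initial error. Agents who knew $x^\star$ would need exactly $\|e(0)\|_\infty$ time units, so $\tau$ is the slowdown relative to time-optimal motion.

**Problem 1.** For $\mathcal C\in\{\mathcal W_L,\mathcal P_L\}$ and $h\in\{0,1,\dots,\infty\}$, estimate

$$\tau_h(\mathcal C)=\max_{W\in\mathcal C}\ \inf_{c\in[2^{-h},1]^n}\tau(W,c),$$

where $h=\infty$ allows every $c\in(0,1]^n$.

### C. Auxiliary Facts

Let $A$ be symmetric positive semidefinite with nonpositive off-diagonal entries. We use two standard facts [12, Chs. 2 and 6].

- If $A$ is positive definite, then $A^{-1}$ is entrywise nonnegative. In particular $A^{-1}\mathbf 1>0$.
- If $A$ is irreducible, its smallest eigenvalue has a positive eigenvector, and all its proper principal submatrices are positive definite.

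We also use the following. If $\mu$ is the maximum of finitely many Lipschitz functions, then at almost every time each function attaining the maximum has derivative $\dot\mu$. If moreover $\mu(0)\le0$ and $\dot\mu\le0$ almost everywhere on $\{\mu>0\}$, then $\mu\le0$ throughout.

## III. Settling Time of the Signed Gradient Descent

### A. A Lower Bound for Every Choice of Gains

In this section we build a chain of blocks of agents. Each block pulls the next one away from the optimum, so the delay grows by a constant factor per block. We first give a condition under which agents keep moving away.

**Lemma 1.** *Let $H$ have nonpositive off-diagonal entries, and let $e$ solve (4). Let $S\subseteq\mathcal V$ and $\eta\in\mathbb R^n$ satisfy*

$$\eta_j\le c_j,\qquad (H\eta)_j\le0,\qquad e_j(0)\ge\eta_j\qquad(j\in S).$$

*Suppose that $e_k(t)\ge(1+t)\eta_k$ on $[0,t_1]$ for every $k\notin S$ such that $H_{jk}\ne0$ for some $j\in S$. Then $e_j(t)\ge(1+t)\eta_j$ on $[0,t_1]$ for all $j\in S$.*

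*Proof.* Let $v=H_S^{-1}\mathbf 1>0$ and

$$\mu(t)=\max_{j\in S}\frac{(1+t)\eta_j-e_j(t)}{v_j}.$$

Suppose that $\mu(t)>0$ and that $j$ attains the maximum. Then $e_k\ge(1+t)\eta_k-\mu v_k$ for all $k\in S$, with equality at $j$. The signs of the entries of $H$ give

$$(He)_j\le(1+t)(H\eta)_j-\mu<0.$$

Hence $\dot e_j=c_j\ge\eta_j$, and $\dot\mu\le0$ at almost every such time. Since $\mu(0)\le0$, the claim follows. □

**Theorem 1.** *Let Assumption 1 hold, let $1\le L\le n$, and let $h\ge0$ be an integer. Put*

$$m=\left\lfloor\tfrac13\sqrt{nL/(h+4)}\right\rfloor.$$

*There is $W\in\mathcal P_L$ for which the solution of (4) with $e(0)=\mathbf 1$ satisfies*

- *$T>(3/2)^m-1$ for every $c\in[2^{-h},1]^n$;*
- *$T>2^h$ for every other $c\in(0,1]^n$.*

*Proof.* Agent $j$ must travel distance one, so $T\ge1/c_j$. This proves the second claim for any $W$, and also the first if $m=0$. Assume from now on that $m\ge1$ and $c\in[2^{-h},1]^n$.

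*Step 1: the instance.* We define integer heights $\beta_1,\dots,\beta_{n'}$ by concatenating $m$ blocks. Block $k$ starts at $2k-2$, decreases strictly to $-(h+2)k$, and then increases strictly to $2k$. Its steps have size at most $L$ and are as few as possible. It has at most $3+2(h+4)k/L$ entries, so

$$n'\le3m+\frac{2(h+4)m^2}{L}\le\frac n2+\frac{2n}9\le n.$$

Set $B_j=2^{\beta_j}$ and define $n$ measurements by

$$(We)_j=\frac{B_je_j-B_{j+1}e_{j+1}}{\min\{B_j,B_{j+1}\}}\quad(j<n'),\qquad (We)_j=e_j\quad(j\ge n'). \tag{5}$$

This matrix is upper bidiagonal and nonsingular. Its entries are integers of magnitude at most $2^L$.

If $\mathcal G$ has a Hamiltonian path, number the agents along it and give row $j$ to agent $j$. Otherwise we use Fleischner's theorem [13], which states that the square of a 2-connected graph has a Hamiltonian cycle. Number the agents along that cycle, and give row $j$ to an agent whose closed neighborhood contains its variables. No agent receives more than $\Delta+1$ rows. In both cases, padding with zero rows gives $W\in\mathcal P_L$.

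*Step 2: a resistor chain.* For $j\le n'$ let $\psi_j=B_je_j$, and set $\psi_{n'+1}=0$. Define

$$R_j=\min\{B_j,B_{j+1}\}^2\ \ (j<n'),\qquad R_{n'}=B_{n'}^2,\qquad \rho_j=\sum_{i<j}R_i.$$

The matrix $H$ is tridiagonal with nonpositive off-diagonal entries, and for $1<j\le n'$

$$(He)_j=B_j\left(\frac{\psi_j-\psi_{j-1}}{\rho_j-\rho_{j-1}}-\frac{\psi_{j+1}-\psi_j}{\rho_{j+1}-\rho_j}\right). \tag{6}$$

This quantity is nonpositive whenever $\psi_j$ is a convex function of $\rho_j$.

Let $\ell_k$ be the last index of block $k$, and put $P_k=\rho_{\ell_k+1}$. Then $P_k\ge R_{\ell_k}=16^k$.

Let $\sigma_k$ be the minimum of $c_jB_j$ over block $k$, attained at an index $p_k$. We have $2^{-h}2^{-(h+2)k}\le\sigma_k\le2^{-(h+2)k}$. Consequently

$$\sigma_{k+1}\le\sigma_k/4,\qquad \beta_{p_k}<0,\qquad |\dot\psi_{p_k}|\le\sigma_k. \tag{7}$$

Along a strictly monotone run of heights with top $\beta$, the $R_j$ are distinct powers of four smaller than $4^\beta$. Their sum is therefore at most $4^\beta/3$. The edges preceding $p_{k+1}$ are among the following:

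- for each $l\le k$, the edge leaving block $l$ and the two runs adjacent to it;
- the first descent of block 1;
- the part of the ascent of block $k+1$ below height zero.

Hence, for $1\le k<m$,

$$\rho_{p_{k+1}}\le\frac53\sum_{l=1}^k16^l+\frac23\le2\cdot16^k\le\frac{P_{k+1}}8. \tag{8}$$

*Step 3: propagation of the delay.* Use $s=1+t$ as time, and put $s_k=(3/2)^{k-1}$. We prove by induction that

$$\psi_{p_k}(s)\ge\tfrac78\,\sigma_ks\qquad(1\le s\le s_k). \tag{9}$$

For $k=1$ this follows from the initial condition. Assume (9) for some $k\le m$. For $s\in[s_k,s_{k+1}]$, the speed bound in (7) gives $\psi_{p_k}(s)\ge\sigma_k(\tfrac{15}8s_k-s)$. Since $s_k\ge2s/3$ on this interval, we obtain

$$\psi_{p_k}(s)\ge\tfrac14\,\sigma_ks\qquad(1\le s\le s_{k+1}). \tag{10}$$

If $k<m$, take $S=\{p_k+1,\dots,n'\}$ and

$$\eta_j=\frac{\sigma_{k+1}}{B_j}\max\left\{0,\,1-\frac{\rho_j}{P_{k+1}}\right\}\quad(j\le n'),\qquad\eta_j=0\quad(j>n').$$

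We check the hypotheses of Lemma 1.

- The values $B_j\eta_j$ are given by a convex function of $\rho_j$ that vanishes at $\rho_{n'+1}$. By (6), $(H\eta)_j\le0$ on $S$.
- In the first $k+1$ blocks we have $\sigma_{k+1}\le c_jB_j$, and in later blocks $\eta_j=0$. Thus $\eta_j\le c_j\le1$, which also covers the initial condition.
- The only index outside $S$ that is coupled to $S$ is $p_k$. By (7) and (10), $e_{p_k}\ge s\,\eta_{p_k}$ for $s\le s_{k+1}$.

The lemma gives $e_{p_{k+1}}\ge s\,\eta_{p_{k+1}}$ for $s\le s_{k+1}$. By (8), this implies (9) for $k+1$.

Finally, (10) with $k=m$ gives

$$e_{p_m}\ge\tfrac14\,c_{p_m}(3/2)^m>0\qquad\text{at } t=(3/2)^m-1, \tag{11}$$

which completes the proof. □

### B. An Upper Bound for Unit Gains

We now show that a long transient forces $H$ to have many eigenvalues below geometrically decreasing thresholds. The determinant limits how many there can be.

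**Theorem 2.** *Let $H$ be any symmetric positive definite matrix with $\|H\|_2\le\Lambda$, and let $\Phi=\log(\Lambda^n/\det H)$. If $c=\mathbf 1$ and $\|e(0)\|_\infty\le1$, then*

$$T\le32\,(3n)^{1/4}\,2^{\sqrt\Phi}.$$

*For $W\in\mathcal W_L$ we have $\Phi\le n\log\Lambda$.*

*Proof.* Use $s=1+t$ as time, so that $\|e(s)\|_\infty\le s$. Let $r=\sqrt{e^THe}$. While $e\ne0$, the function $r$ is continuously differentiable and

$$\dot r=-\|He\|_1/r\le-r/s,$$

because $r^2\le s\|He\|_1$. Hence $s\,r(s)$ is nonincreasing. Also $r(1)\le\sqrt{n\Lambda}$.

Suppose that $e(2\cdot4^m)\neq0$ for an integer $m\ge0$. For $k=0,\dots,m$, the mean value theorem gives $s_k\in(4^k,2\cdot4^k)$ with $-\dot r(s_k)\le r(4^k)/4^k$. The vectors $f_k=e(s_k)/r(s_k)$ satisfy $f_k^THf_k=1$ and

$$\|Hf_k\|_1\le r(4^k)/4^k\le\sqrt{n\Lambda}\;16^{-k}. \tag{12}$$

For $j<k$ we have $r(4^k)\le s_jr(s_j)/4^k$. Therefore

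$$|f_j^THf_k|\le\frac{s_j}{r(s_j)}\,\|Hf_k\|_1\le\frac{s_j^2}{16^k}\le4\cdot16^{j-k}.$$

In each row of the Gram matrix $(f_j^THf_k)$, the absolute values of the off-diagonal entries thus sum to at most $8/15$. Its eigenvalues are at least $7/15$, and the $f_k$ are linearly independent.

For $f=\sum_{l=k}^m\alpha_lf_l\ne0$, the Cauchy–Schwarz inequality and (12) now give

$$\frac{f^TH^2f}{f^THf}\le\frac{15}7\sum_{l\ge k}n\Lambda\,256^{-l}\le3n\Lambda\,256^{-k}.$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. The Courant–Fischer theorem, applied in the inner product defined by $H$, yields

$$\lambda_{m-k+1}\le3n\Lambda\,256^{-k}\qquad(0\le k\le m).$$

Put $k_0=\lceil\frac18\log(3n)\rceil$. If $m\ge k_0$, then

$$\Phi=\sum_{j=1}^n\log\frac\Lambda{\lambda_j}\ge8\sum_{k=k_0}^m(k-k_0)\ge4(m-k_0)^2.$$

So $m\le k_0+\sqrt\Phi/2$ in every case. It follows that $T\le2\cdot4^{k_0+\sqrt\Phi/2+1}$, which implies the stated bound. The last assertion follows from (3). □

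### C. An Upper Bound for Tuned Gains

Let $W\in\mathcal P_L$. In every row with two nonzero entries $a,b$, replace them by $|a|,-|b|$, and call the resulting matrix $\tilde W$. Then $A=\tilde W^T\tilde W$ is a positive semidefinite integer matrix with

$$A_{jj}=H_{jj}\le\Lambda,\qquad A_{jk}\le-|H_{jk}|\quad(j\ne k). \tag{13}$$

On each irreducible block of $A$, take a positive eigenvector for the smallest eigenvalue, scaled to have maximum one. Together these form a vector $v>0$ with $Av\ge0$.

**Lemma 2.** *Let $e$ solve (4), and let $b(t)\ge0$ be Lipschitz with $|e(0)|\le b(0)$ entrywise. Suppose that for each $j$ and almost every $t$,*

$$\dot b_j\ge c_j,\qquad\text{or}\qquad \dot b_j\ge-c_j\ \text{ and }\ (Ab)_j\ge0. \tag{14}$$

*Then $|e(t)|\le b(t)$ for all $t$.*

*Proof.* Let $\mu$ be the maximum of $(\epsilon e_j-b_j)/v_j$ over $j\in\mathcal V$ and $\epsilon=\pm1$. Excluding a null set of times, suppose that $\mu>0$ and $\dot\mu>0$ at some time. Put $\bar b=b+\mu v\ge|e|$.

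A maximizing pair $(j,\epsilon)$ satisfies $\epsilon e_j=\bar b_j$ and $\epsilon\dot e_j>\dot b_j$. Hence the second alternative in (14) holds. Then $\epsilon\dot e_j>-c_j$, which forces $\epsilon(He)_j\le0$. On the other hand, (13) gives

$$\epsilon(He)_j\ge(A\bar b)_j+\sum_{k\ne j}|A_{jk}|\,(\bar b_k-|e_k|),$$

and every term on the right is nonnegative. Thus $(He)_j=0$, and every $k$ with $A_{jk}\ne0$ also attains the maximum.

Repeating this argument, $He$ vanishes on a whole irreducible block of $A$. By (13), $H$ is block diagonal with respect to these blocks. Since it is positive definite, $e$ vanishes on that block. This contradicts $|e_j|=\bar b_j>0$. Hence $\mu\le0$ at all times. □

Given an integer $h\ge1$, we choose the gains offline, from $W$ alone. Start with $S_0=\mathcal V$ and $z^0=v$, and repeat the following for $l=0,1,\dots$

1. Let $S_{l+1}=\{j\in S_l:\ z_j^l<2^{-h}\}$. Set $c_j=z^l_j$ for $j\in S_l\setminus S_{l+1}$.
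2. Stop if $S_{l+1}$ is empty. Otherwise let $w^{l+1}=A_{S_{l+1}}^{-1}\mathbf 1$, let $\omega_{l+1}$ be its largest entry, and set $z^{l+1}=w^{l+1}/\omega_{l+1}$, extended by zero.

The set $S_1$ misses an index of each irreducible block, so every matrix inverted here is positive definite. Each round removes at least one index. The rule therefore terminates, with $c\in[2^{-h},1]^n$.

**Theorem 3.** *For every $W\in\mathcal P_L$ and every integer $h\ge1$, these gains satisfy*

$$\log\tau(W,c)\le h+3+\frac{\log n}h+\sqrt{\frac{2n\log\Lambda}h}.$$

*Proof.* Let $S_m$ be the last nonempty set.

*Step 1: each round costs a factor two.* Let $\|e(0)\|_\infty\le1$ and put $s=2^h+t$. Define

$$b=\sum_{l=0}^ma_lz^l,\qquad a_l=\max\big\{0,\ \min\{s,\ 2^{h+m-l+1}-s\}\big\}.$$

At $t=0$ every $a_l$ equals $2^h$, so $b\ge2^hc\ge\mathbf 1$.

Fix $l$ and consider the interval $2^{h+m-l}<s<2^{h+m-l+1}$. There $a_k=0$ for $k>l$, $\dot a_l=-1$, and $\dot a_k=1$ for $k<l$.

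- If $j\in S_l$, then $(Az^k)_j\ge0$ for all $k\le l$, so $(Ab)_j\ge0$. Moreover, either $z^l_j=c_j$ or $z^l_j<2^{-h}\le c_j$. Hence $\dot b_j\ge-z_j^l\ge-c_j$.
- If $j\notin S_l$, then $z^l_j=0$, and $c_j=z^k_j$ for some $k<l$. Hence $\dot b_j\ge c_j$.

For $s\ge2^{h+m+1}$ we have $b=0$. Thus (14) holds almost everywhere, and Lemma 2 gives

$$T\le2^{h+m+1}. \tag{15}$$

*Step 2: there are few rounds.* We may assume $m\ge1$. For $1\le l<m$, the restriction $w$ of $w^l$ to $S_{l+1}$ satisfies $A_{S_{l+1}}w\ge\mathbf 1$. Therefore $w^{l+1}\le w$, and $\omega_{l+1}<2^{-h}\omega_l$. Also $1\le A_{jj}w^m_j$ for $j\in S_m$, so $\omega_m\ge1/\Lambda$. It follows that

$$\omega_l\ge2^{(m-l)h}/\Lambda\qquad(1\le l\le m).$$

Let $j_l$ be an index at which $w^l$ is largest, and note that $j_l\in S_l\setminus S_{l+1}$. The Cauchy–Schwarz inequality for $A_{S_l}^{-1}$ gives

$$\omega_l^2\le(A_{S_l}^{-1})_{j_lj_l}\;\mathbf 1^TA_{S_l}^{-1}\mathbf 1\le(A_{S_l}^{-1})_{j_lj_l}\;n\,\omega_l.$$

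With the determinant of the empty matrix equal to one, Cramer's rule yields

$$\frac{\det A_{S_l}}{\det A_{S_l\setminus\{j_l\}}}\le\frac n{\omega_l}\le\Lambda\,n\,2^{-(m-l)h}. \tag{16}$$

Delete the indices of $S_1$ one at a time, passing through $S_2,\dots,S_m$ and deleting $j_l$ first from each $S_l$. Each ratio of consecutive determinants is a scalar Schur complement, so it is at most a diagonal entry of $A$, and hence at most $\Lambda$. Since $A_{S_1}$ is a positive definite integer matrix, (16) gives

$$1\le\det A_{S_1}\le\Lambda^n\prod_{k=0}^{m-1}\min\{1,\,n2^{-kh}\}.$$

Put $k_0=\lceil(\log n)/h\rceil$. If $m-1\ge k_0$, taking logarithms gives $h(m-1-k_0)^2/2\le n\log\Lambda$. In every case,

$$m\le2+\frac{\log n}h+\sqrt{\frac{2n\log\Lambda}h}.$$

Substituting into (15) completes the proof. □

### D. The Trade-off between Settling Time and Gain Spread

We can now combine the three bounds into the precise form of (1).

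**Theorem 4.** *Let Assumption 1 hold, let $1\le L\le n$, and let $h\in\{0,1,\dots,\infty\}$. Put $F=\sqrt{nL/(h+1)}+(nL)^{1/3}$. Then*

$$C_1F\le\log\big(1+\tau_h(\mathcal P_L)\big)\le C_2F,$$

*where $C_1>0$ is absolute and $C_2$ depends only on $q$ and $\Delta$. For the larger class $\mathcal W_L$, the lower bound holds for every $h$, and the upper bound holds for $h=0$.*

*Proof.* Let $h'=\min\{h,\lceil(nL)^{1/3}\rceil\}$. Up to absolute constant factors, $F$ equals $\sqrt{nL/(h'+4)}$. Moreover, $h'=O(F)$, $\log n=O(F)$, and $\log\Lambda=O(L)$ for fixed $q$ and $\Delta$. The upper bounds follow from Theorem 2 if $h=0$, and from Theorem 3 applied with $h'$ otherwise.

For the lower bound, take the instance of Theorem 1 with parameter $h'$. We always have $T\ge1$. If all gains are at least $2^{-h'}$, then

$$\log(1+T)\ge\max\{1,\ m\log(3/2)\}=\Omega(F).$$

Otherwise $h>h'\ge(nL)^{1/3}$, and $\log T>h'\ge F/2$. Finally, $\mathcal P_L\subseteq\mathcal W_L$. □

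### E. Effect of the Local Observers

In the full protocol, agent $i$ evaluates its partial derivative at its estimate of the 2-hop states. Let $\tilde\zeta_i$ collect the errors made by the agents $l$ that estimate $x_i$, and let $\theta_{l,i}$ be their adaptive gains. By [1, Lemma 2 and eq. (13)], with $\xi_i=M_i\tilde\zeta_i$,

$$(\dot{\tilde\zeta}_i)_l\in u_i-\theta_{l,i}\operatorname{Sign}\big((\xi_i)_l\big),\qquad\dot\theta_{l,i}=|(\xi_i)_l|. \tag{17}$$

Here $M_i$ is the Laplacian of the 2-hop subgraph of agent $i$, with one added to the diagonal entry of $i$. It is positive definite. The next result uses Lyapunov functions of the kind employed in [1], [14].

**Proposition 1.** *Fix $W\in\mathcal W_L$, the gains $c$, and the initial states, estimates and adaptive gains. Let $\hat T(D)$ be the supremum of the settling times of the full protocol, over all solutions and all $y$ with $\|x(0)-x^\star\|_\infty\le D$. Then*

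$$\liminf_{D\to\infty}\hat T(D)/D\ge\tau(W,c).$$

*If all $\theta_{l,i}(0)>1$, then also $\hat T(D)\le T_o+\tau(W,c)(D+T_o)$, where $T_o$ does not depend on $W$, $c$ or $D$.*

*Proof.* Let $U_i=\frac12\tilde\zeta_i^TM_i\tilde\zeta_i$. From (17) and $|u_i|\le1$,

$$\dot U_i\le-\sum_l(\theta_{l,i}-1)\,|(\xi_i)_l|. \tag{18}$$

Hence $U_i+\frac12\sum_l(\theta_{l,i}-1)^2$ is nonincreasing. The estimation errors are therefore bounded uniformly in $t$ and $y$.

Fix $e_0$ with $\|e_0\|_\infty\le1$ and take $y=W(x(0)-De_0)$. The rescaled error $e^D(t)=(x(Dt)-x^\star)/D$ starts at $e_0$ and satisfies

$$\dot e^D_j\in-c_j\operatorname{Sign}\big((He^D)_j+O(1/D)\big).$$

By the Arzelà–Ascoli theorem, every sequence $D\to\infty$ has a subsequence along which $e^D$ converges locally uniformly. The limit $e$ has $|\dot e_j|\le c_j$. Near a time at which $(He)_j\ne0$, the slope of $e^D_j$ equals $-c_j\operatorname{sign}(He)_j$ for all large $D$. Thus $e$ is the solution of (4) from $e_0$. If $\hat T(D)/D\to t_1<\infty$ along the sequence, then $e$ vanishes after $t_1$. Taking the supremum over $e_0$ proves the first claim.

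Now suppose that all $\theta_{l,i}(0)\ge1+\gamma$ with $\gamma>0$. These gains never decrease, so (18) gives $\dot U_i\le-\gamma\sqrt{2\lambda_{\min}(M_i)U_i}$. All estimates are therefore exact after

$$T_o=\gamma^{-1}\max_i\sqrt{2U_i(0)/\lambda_{\min}(M_i)}.$$

At that time $\|e\|_\infty\le D+T_o$, and (4) holds from then on. □

## IV. An Explicit Example

For $L=1$ and $h=0$, the instance (5) has a short description. Block $k$ consists, in order, of

- $4k-2$ agents measuring $2x_j-x_{j+1}$;
- $4k$ agents measuring $x_j-2x_{j+1}$;
- one agent measuring $x_j-x_{j+1}$, or just $x_j$ in the last block.

Thus $m$ blocks use $4m^2+3m$ agents. Steps 2 and 3 of the proof of Theorem 1 apply to any number of blocks that fits in the network.

Fifty blocks fit along a serpentine path in a $101\times101$ grid. Start every agent at error $+1$, so that one time unit would suffice to reach the optimum. By (11), the flow (4) with unit gains needs more than $6\times10^8$ time units. On the way, one agent moves more than $1.5\times10^8$ away from its optimal value. These figures follow from the proof and involve no simulation.

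## V. Conclusions

On least-squares problems, the finite-time guarantee of [1] cannot be strengthened to a polynomial one. This remains true on a path or a grid, with coefficients in $\{0,\pm1,\pm2\}$ and the best constant gains. Under the assumptions of Theorem 4, the logarithm of the worst-case settling time has order $(nL)^{1/2}$ for unit gains. For pairwise measurements, optimal tuning lowers this order to $(nL)^{1/3}$ and no further.

Two questions remain open. One is the value of the leading constants in these exponents. The other is the optimal tuned exponent when a measurement may involve three or more agents, which our results place between $1/3$ and $1/2$.
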